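# Trading Width for ρ-Set Size in Symmetric-Group Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) explain many one-hidden-layer ReLU networks trained to multiply permutations by *ρ-set circuits*. The cheapest such circuit for $S_n$ has $n^2$ neurons and uses a ρ-set of size $n$. We ask how far larger ρ-sets can lower this width. Let $n$ be large and $1\le s\le\sqrt n$. For bias-free networks of ρ-set neurons, scaled with either sign and using ρ-sets of size at most $n^s$, we show that the least width is $n^2/s$ up to logarithmic factors, at every accuracy from $1/2$ to $1-1/n$. In particular, $O(n^{3/2}\log n)$ such neurons with $O(\log n)$-bit weights reach accuracy $1-1/n$. The lower bound allows arbitrary real embeddings. It assumes only that each unembedding and the bias are constant on double cosets of subgroups of index at most $n^s$. If neurons need only be coset concentrated with this index, the same trade-off holds at perfect accuracy. Finally, in the same range of $s$, networks of standard-irrep and sign neurons with a single projection vector need $\Omega(n^2)$ neurons to reach accuracy $4/5$.

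## 1 Introduction

A mechanistic explanation identifies the algorithm that a network runs. It does not tell us whether the same parts could be assembled more cheaply. Group composition is a good setting for this question, because the parts are known precisely. Trained neurons are supported on single irreps (Chughtai et al., 2023) and are constant on cosets (Stander et al., 2024).

Wu et al. (2025) combine these two findings. Each neuron is described by a projection vector $\mathbf a$ and two points $\mathbf b,\mathbf b'$ of an orbit $\mathcal B$, called a ρ-set. Their circuit has one neuron for each pair $(\mathbf b,\mathbf b')$, and all its neurons share $\mathbf a$. It costs $|\mathcal B|^2$ neurons, so small ρ-sets look preferable. For $S_n$ the best choice gives width $n^2$. However, about half of their trained models are not of this form. In some, the projection vector varies between neurons (*$\mathbf a$-bad*). In others, pairs are missing from the sum (*ρ-bad*).

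In this work, we keep the description of a single neuron and let neurons be combined freely, with scales of either sign. The preference for small ρ-sets then reverses. For ρ-sets of size at most $n^s$, with $s\le\sqrt n$, the optimal width is about $n^2/s$.

All results below are for sufficiently large $n$ and integers $1\le s\le\sqrt n$. We make four contributions:

- We construct bias-free networks of $O(n^2\log n/s)$ signed ρ-set neurons, on ρ-sets of size at most $n^s$, with accuracy at least $1-1/n$ (Section 4.1).
- We obtain perfect accuracy at width $O(n^2\log^3 n/s)$, keeping coset concentration but giving up irrep sparsity (Section 4.2).
- We prove that accuracy $1/2$ requires width $\Omega(n^2/(s\log 2s))$ whenever the unembeddings and bias are constant on double cosets of subgroups of index at most $n^s$ (Section 5). This covers every mixture of irreps. For ρ-sets of polynomial size, the original circuit is therefore optimal up to a constant factor.
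- We show that standard-irrep and sign neurons on such ρ-sets cannot reach accuracy $4/5$ at width $o(n^2)$ with a single projection vector (Section 6.1).

## 2 Related work

**Groups and network width.** The $n^2$-neuron circuit of Wu et al. (2025) is the narrowest earlier construction for $S_n$ that we know of. Morwani et al. (2024), Marchetti et al. (2026) and Kunin et al. (2026) use quadratic or squared-ReLU activations and spend on the order of $d^3$ neurons on an irrep of dimension $d$. Kunin et al. also bound the width from below by the dimension spanned by the target outputs. That argument applies to exact regression, whereas we require only that the correct logit be the largest. He et al. (2026) derive rank-one aligned neurons from the training dynamics of quadratic networks.

**Superposition and sketching.** Hänni et al. (2024) and Adler & Shavit (2024) show that many sparsely active Boolean gates can share neurons. Our constructions are in this spirit. Finding a common element of two sets by coordinated sampling is the idea behind Broder (1997). Summarizing a sparse matrix by random row and column aggregates appears in Pagh (2013) and Dasarathy et al. (2015). Our exact circuit also borrows the majority assignment of Upfal & Wigderson (1987) and the multiplication of polynomial shares of Ben-Or et al. (1988).

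**Lower-bound methods.** Counting the gates that touch a small block of variables goes back to Nečiporuk (1966). We apply this idea to the outputs, and reduce to a version of the indexing problem (Kremer et al., 1999). We handle real weights by counting linear pieces, as in Bartlett et al. (1998). Section 6.1 uses anti-concentration to make most gates trivial on a random restriction, as do Kane & Williams (2016).

## 3 Preliminaries

### 3.1 Task description and model architecture

Let $G=S_n$ act on $[n]=\{1,\dots,n\}$, with $xy=x\circ y$. A network of width $m$ has logits

$$f(z\mid x,y)=w_b(z)+\sum_{i=1}^m w_u^i(z)\,\mathrm{ReLU}[w_l^i(x)+w_r^i(y)].$$

The embeddings $w_l^i,w_r^i$, the unembeddings $w_u^i$ and the bias $w_b$ are functions $G\to\mathbb R$. The network is *correct* on $(x,y)$ if $xy$ is the unique maximizer of $f(\cdot\mid x,y)$. Its *accuracy* is the fraction of pairs on which it is correct.

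We say that a network has *small weights* if all values of these functions are ratios of $O(\log n)$-bit integers. Throughout, $n$ exceeds an absolute constant, $s$ is an integer with $1\le s\le\sqrt n$, and implied constants are absolute.

### 3.2 Mathematical background: ρ-sets and cosets

**Definition 3.1** (after Wu et al., 2025, Eq. 3). Let $\rho$ be a real orthogonal irrep of $G$. A *ρ-set neuron* has

$$w_l(x)=\mathbf b^\top\rho(x)\mathbf a,\qquad w_r(y)=-\mathbf a^\top\rho(y)\mathbf b',\qquad w_u(z)=-\lambda\,\mathbf b^\top\rho(z)\mathbf b',$$

where $\mathbf b,\mathbf b'$ lie in one orbit $\mathcal B$ and $\lambda\in\mathbb R$. Its *size* is $|\mathcal B|$.

In trained models $\lambda$ is observed to be positive. We allow both signs.

**Definition 3.2.** A function $u:G\to\mathbb R$ is *$L$-concentrated* if there are subgroups $H,K$ of index at most $L$ with $u(hzk)=u(z)$ for all $h\in H$, $k\in K$, $z\in G$. A neuron is $L$-concentrated if its unembedding has this property and, for the same subgroups, $w_l(hx)=w_l(x)$ and $w_r(yk)=w_r(y)$.

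A ρ-set neuron of size at most $L$ is $L$-concentrated, as one sees by taking the stabilizers of $\mathbf b$ and $\mathbf b'$. The bias observed by Wu et al. is a multiple of $\operatorname{sgn}$, so it is $2$-concentrated.

**The standard irrep.** Let $\Pi(g)$ be the permutation matrix with $\Pi(g)\mathbf e_j=\mathbf e_{g(j)}$. The standard irrep is its restriction to $\mathbf 1^\perp$. Take $\mathbf a,\mathbf b,\mathbf b'\in\mathbb R^n$, with $\mathbf b'$ a rearrangement of $\mathbf b$. Projecting all three onto $\mathbf 1^\perp$ leaves

$$\mathbf b^\top\Pi(x)\mathbf a-\mathbf a^\top\Pi(y)\mathbf b'=\sum_p b_p\,a_{x^{-1}(p)}-\sum_q b'_q\,a_{y(q)}$$

unchanged. It shifts $\mathbf b^\top\Pi(z)\mathbf b'$ by a constant, which affects no prediction. We may therefore write standard-irrep neurons with $\Pi$ in place of $\rho$.

**Example: the ρ-set circuit.** Take $\mathbf a=(1,\dots,n)$, $\lambda=1$, and all $n^2$ pairs of basis vectors. The logit is $-\sum_q\mathrm{ReLU}[x^{-1}z(q)-y(q)]$. The arguments of the ReLUs sum to zero, so the logit is zero at $z=xy$ and negative elsewhere.

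## 4 Group composition by hashed ρ-sets

### 4.1 The hashed circuit

The circuit above spends one neuron on each entry of the matrix $\Pi(xy)$. We instead examine a block $S\times T$ of $s^2$ entries at once. The block contains a one exactly when the sets $U=x^{-1}(S)$ and $V=y(T)$ intersect.

To look for a common element, we choose a vector $\mathbf a$ with random entries on a random set $J$ of density about $1/s$. We then compare the sums of $\mathbf a$ over $U$ and over $V$. Three ReLUs can test equality, because

$$\mathrm{ReLU}[D+E]+\mathrm{ReLU}[D-E]-2\,\mathrm{ReLU}[D]=\max(|E|-|D|,0).\tag{1}$$

To obtain the offset $E$ from ρ-set neurons, we perturb the indicator vectors. Put $\mathbf b_\epsilon=\mathbf 1_S+\epsilon\eta\boldsymbol\sigma$ and $\mathbf b'_\epsilon=\mathbf 1_T+\epsilon\eta\boldsymbol\sigma'$, where $\eta$ is small and $\boldsymbol\sigma,\boldsymbol\sigma'$ are balanced sign vectors supported on $S,T$. Call $(S,T,\boldsymbol\sigma,\boldsymbol\sigma',\mathbf a)$ a *probe*. With $c_{\pm1}=1$ and $c_0=-2$, the circuit is

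$$\boxed{f(z\mid x,y)=n\sum_{\text{probes}}\ \sum_{\epsilon\in\{-1,0,1\}}c_\epsilon\;\mathbf b_\epsilon^\top\Pi(z)\mathbf b'_\epsilon\;\mathrm{ReLU}\big[\mathbf b_\epsilon^\top\Pi(x)\mathbf a-\mathbf a^\top\Pi(y)\mathbf b'_\epsilon\big]}\tag{2}$$

A probe finds a given common element with probability about $1/s$. When it does, it votes for all $s^2$ entries of its block. The net saving is a factor of $s$. False votes are rare as long as most blocks are empty, which holds until $s$ approaches $\sqrt n$.

**Theorem 4.1.** *For large $n$ and $1\le s\le\sqrt n$, there is a bias-free network with small weights, width $O(n^2\log n/s)$ and accuracy at least $1-1/n$, in which every neuron is a standard-irrep ρ-set neuron of size at most $n^s$.*

See Appendix A for the proof.

### 4.2 The exact circuit

The hashed circuit can fail when other elements of $U\cup V$ land in $J$ and hide the common one. If the embeddings may be nonlinear functions of $U$ and $V$, each side can resolve its own collisions. Then $O(s\log^2 n)$ neurons determine $|U\cap V|$ on every input.

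**Theorem 4.2.** *For large $n$ and $1\le s\le\sqrt n$, there is a bias-free network with small weights, width $O(n^2\log^3 n/s)$ and accuracy $1$, in which every neuron is $n^s$-concentrated.*

In particular, $O(n^{3/2}\log^3 n)$ neurons with small weights multiply all pairs of permutations. See Appendix B for the proof.

## 5 A lower bound from coset concentration

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for large $n$ and $1\le s\le\sqrt n$. If a network has accuracy at least $1/2$, and its bias and all its unembeddings are $n^s$-concentrated, then*

$$m\ \ge\ \frac{c\,n^2}{s\log(2s)}.$$

Nothing is assumed about the embeddings, the irreps involved, the precision of the weights or the margin. The theorem applies to both constructions of Section 4, so **each is optimal in its class up to logarithmic factors.**

An $n^s$-concentrated unembedding sees only the sign of $z$ and one block of $\Pi(z)$ of side $O(s)$. Covering the matrix by such blocks takes only about $n^2/s^2$ neurons. To gain the remaining factor of $s$, we proceed as follows.

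1. Choose three columns $Q$ that meet only $t=O(ms/n)$ blocks.
2. Encode $\lfloor n/6\rfloor$ independent ternary digits in $x$, as rotations of disjoint triples.
3. For each digit, choose a $y$ that moves it to the columns $Q$ and hides all other digits from the relevant unembeddings. This can be done so that $(x,y)$ remains exactly uniform.
4. The $t$ left embeddings then predict the digits better than chance. Counting the possible predictions gives $t=\Omega(n/\log 2s)$.

See Appendix C for the proof.

## 6 Revisiting the ρ-set explanation

### 6.1 Constant projection vectors

The hashed circuit is both ρ-bad and $\mathbf a$-bad. The first property is unavoidable below width $n^2$, since a complete sum over a nonzero standard ρ-set already has at least $n^2$ terms. In our range of sizes, the second is unavoidable too.

**Theorem 6.1.** *Let $n$ be large and fix $\mathbf a$. Suppose that the embeddings of each neuron either depend only on $\operatorname{sgn}x$ and $\operatorname{sgn}y$, or are those of a standard-irrep ρ-set neuron of size at most $n^{\lfloor\sqrt n\rfloor}$ with projection vector $\mathbf a$. If the accuracy is at least $4/5$, then $m=\Omega(n^2)$, whatever the unembeddings and bias.*

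See Appendix D.1 for the proof.

### 6.2 Bi-equivariance

The logits of a ρ-set circuit are *bi-equivariant*: they depend only on $x^{-1}zy^{-1}$. A routine rank argument shows that narrower networks are far from having this property.

**Proposition 6.2.** *Let $F$ be the matrix of logits of a width-$m$ network, with rows $(x,y)$ and columns $z$, after projecting the constant and sign functions out of each row. Let $\Phi$ have entries $\varphi(x^{-1}zy^{-1})$, where $\varphi$ is orthogonal to those two functions. Then, in the Frobenius norm,*

$$\langle F,\Phi\rangle^2\le\frac{m+1}{(n-1)^2}\,\|F\|^2\|\Phi\|^2.$$

See Appendix D.2 for the proof. At $s=\lfloor\sqrt n\rfloor$, the network of Theorem 4.1 consists entirely of exact ρ-set neurons. Yet bi-equivariant functions account for only an $O(\log n/\sqrt n)$ share of $\|F\|^2$.

The verifier $V_{\mathrm{irrep}}$ of Wu et al. compares a model with an exactly bi-equivariant model of the same width. If $m+1<(n-1)^2$, the proposition forces the latter's logits to depend on $z$ only through its sign. That model has no positive margin, so the certified accuracy is zero.

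## 7 Discussion

**Limitations of the constructions.** Our results concern what networks can express, and we make no claim that training finds these circuits. The constants are far too large to say anything about $S_5$. Two of the three neurons in each probe have $\lambda<0$. This is the only departure from the single-neuron findings of Wu et al. (Observation B.2, items 1–3). We do not know whether positive scales force width $n^{2-o(1)}$. We also do not know whether ρ-set neurons can reach perfect accuracy at the width of Theorem 4.2.

**Limitations of the lower bound.** Theorem 5.1 says nothing about unrestricted unembeddings or biases, or about $s>\sqrt n$. In particular, it does not show that $3/2$ is the best exponent over all ρ-sets. For bounded $s$, it matches the original circuit up to a constant. For growing $s$, a factor of $O(\log n\log 2s)$ separates it from Theorem 4.1.

## 8 Conclusion

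Among networks built on ρ-sets of polynomial size, with bias a multiple of the sign, the circuit of Wu et al. has optimal width up to a constant. With signed scales and ρ-sets of size at most $n^s$, for $s\le\sqrt n$, the width can be divided by $s$ and no more, up to logarithms. For the standard irrep in this range, any such saving requires both of the irregularities that Wu et al. found in their unexplained models.

## Appendix A. The hashed circuit in detail

*Proof of Theorem 4.1.* The example in Section 3.2 settles $s=1$. Otherwise, after decreasing $s$ by at most a constant factor, we may assume that $s$ is even and $2\le s\le\sqrt n/20$. Set

$$\delta=\frac sn,\qquad\gamma=\frac1{4s},\qquad A=n^5,\qquad\eta=n^{-6},\qquad M=\Big\lceil\frac{1600\,n^2\ln n}{s}\Big\rceil.$$

Then $M\le n^3$ and $\mu:=M\delta^2\gamma\ge400\ln n$.

**The probes.** Draw $M$ independent probes as follows.

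- The sets $S,T$ are independent uniform $s$-subsets of $[n]$.
- The vector $\boldsymbol\sigma$ is $+1$ on a uniform half of $S$, $-1$ on the other half, and zero elsewhere. The vector $\boldsymbol\sigma'$ is drawn independently in the same way on $T$.
- The set $J$ contains each point independently with probability $\gamma$.
- The entries $a_j$ for $j\in J$ are independent and uniform in $\{A+1,\dots,2A\}$. The other entries are zero.

Equation (2) has $3M$ neurons and small weights. The vectors $\mathbf b_\epsilon,\mathbf b'_\epsilon$ are rearrangements of each other and have $s$ nonzero entries. They therefore lie in one orbit of size at most $n^s$.

Fix $x,y$. We show that the random network is correct on $(x,y)$ with probability at least $1-2n^{-2}$. Averaging over inputs then gives the theorem.

**The output of one probe.** Put $U=x^{-1}(S)$, $V=y(T)$, and

$$D=\sum_{j\in U}a_j-\sum_{j\in V}a_j,\qquad E=\sum_{j\in U}\sigma_{x(j)}a_j-\sum_{j\in V}\sigma'_{y^{-1}(j)}a_j.$$

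The three preactivations are $D+\epsilon\eta E$. Here $D$ is an integer, $|D|\le2As$ and $|E|\le4As$, so $\eta|E|\le1$. The probe contributes $\sum_qO_{z(q),q}$ to the logit of $z$, where

$$O=n\sum_\epsilon c_\epsilon\,\mathbf b_\epsilon\mathbf b_\epsilon'^\top\,\mathrm{ReLU}[D+\epsilon\eta E].$$

Expand $\mathbf b_\epsilon\mathbf b_\epsilon'^\top$ in powers of $\eta$. By (1), the constant term contributes

$$\frac{|E|}{A}\,\mathbf 1\{D=0\}\;\mathbf 1_S\mathbf 1_T^\top.$$

The linear and quadratic terms together contribute at most $n\eta^2(4|E|+2|D|+2)\le22\eta s$ in absolute value to each entry. Summed over all probes, this is less than $1$.

If $U\cap J=V\cap J$, then $D=0$. Otherwise $D=0$ has probability at most $1/A$. So, except with probability $M/A\le n^{-2}$, the sum of the matrices $O$ is entrywise within $1$ of

$$W=\sum_{\text{probes}}\frac{|E|}{A}\,\mathbf 1\{U\cap J=V\cap J\}\;\mathbf 1_S\mathbf 1_T^\top.$$

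**True entries.** Let $p=xy(q)$ and $j=y(q)$. Consider the event that $p\in S$, $q\in T$, $(U\cup V)\cap J=\{j\}$ and $\sigma_p\ne\sigma'_q$. Its probability is at least

$$\delta^2\cdot\gamma(1-2s\gamma)\cdot\tfrac12=\delta^2\gamma/4.$$

On this event, the probe adds $2a_j/A\ge2$ to $W_{pq}$. By the Chernoff bound, it occurs for at least $\mu/8$ probes, except with probability $e^{-\mu/32}$. In that case $W_{pq}\ge\mu/4$.

**False entries.** Let $p\ne xy(q)$. A probe adds at most $4Y$ to $W_{pq}$, where

$$Y=\mathbf 1\{p\in S,\ q\in T\}\,|U\cap V\cap J|.$$

The points $x^{-1}(p)$ and $y(q)$ are distinct, so

$$\mathbb E\big[\,|U\cap V|\ \big|\ p\in S,\ q\in T\,\big]\le2\delta+n\delta^2\le\frac{2s^2}{n}\le\frac1{200}.$$

Given $S$ and $T$, the mean of $2^{|U\cap V\cap J|}$ is $(1+\gamma)^{|U\cap V|}\le1+2\gamma|U\cap V|$. Hence $\mathbb E\,2^Y\le1+\delta^2\gamma/100$. By Markov's inequality,

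$$\Pr\Big[\sum_{\text{probes}}Y\ge\mu/32\Big]\le e^{\mu/100}\,2^{-\mu/32}\le e^{-\mu/100}.$$

Outside this event, $W_{pq}<\mu/8$.

Each of the $n^2$ entries violates its bound with probability at most $n^{-4}$. Suppose that none does. Since $\mu/8>2$, the unique largest entry in column $q$ of $\sum O$ then lies in row $xy(q)$, for every $q$. So $xy$ has the unique largest logit. ∎

## Appendix B. The exact circuit in detail

After decreasing $s$ by at most a constant factor, assume $s\le\sqrt n/20$. Put $\delta=s/n$.

**Lemma B.1.** *There are $M=\lceil4\delta^{-2}\ln n\rceil$ pairs $(S_t,T_t)$ of $s$-sets such that the counts $N_t(z)=|S_t\cap z(T_t)|$ determine $z$.*

*Proof.* Choose all the sets independently and uniformly. Suppose that $z,z'$ differ at $d\ge2$ points. Then $\Pi(z)-\Pi(z')$ has $2d$ nonzero entries. Each of them shares a row or column with exactly two others. So a random block contains exactly one of them with probability at least

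$$2d\,(\delta^2-2\delta^3-2n\delta^4)\ge d\delta^2.$$

Such a block distinguishes $z$ from $z'$. The probability that no block does so is at most $n^{-4d}$. There are at most $n^{3d}$ difference matrices for each $d$, and $\sum_{d\ge2}n^{-d}<1$. ∎

Let $R=3\lceil\log_2n\rceil$. A *slot* is an element of $[R]\times[64s]$. Given maps $\phi_1,\dots,\phi_R:[n]\to[64s]$, the slots of $j$ are the pairs $(r,\phi_r(j))$.

**Lemma B.2.** *The maps can be chosen so that, for every $s$-set $U$, each $j\in U$ can be assigned $2R/3$ of its slots, with no slot assigned twice.*

*Proof.* Choose the maps at random. For a set of $k\le s$ points, reveal its $kR$ slots one at a time. Each repeats an earlier slot with conditional probability at most $1/64$. So the probability of at least $kR/3$ repeats is at most $2^{kR}64^{-kR/3}\le n^{-3k}$.

By a union bound, some choice of maps gives every set of $k\le s$ points at least $2kR/3$ distinct slots. Now apply Hall's theorem to $2R/3$ copies of each point of $U$. ∎

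**Lemma B.3.** *Some fixed linear combination of $O(s\log^2n)$ functions of the form $\mathrm{ReLU}[l(U)+r(V)]$, with small weights, differs from $|U\cap V|$ by less than $1/2$ for all $s$-sets $U,V$.*

*Proof.* Fix an assignment for each $s$-set $U$. For $j\in U$, define

$$g_{U,j}(X)=\prod_r(1-X/r),$$

where $r$ runs over the $R/3$ indices whose slot is not assigned to $j$. Then $g_{U,j}(0)=1$. On $[R]$ we have $|g_{U,j}|\le R^{R/3}/(R/3)!\le e^R$.

If a slot $v=(r,h)$ is assigned to $j$, put $o_U(v)=j$ and $\xi_U(v)=g_{U,j}(r)$. On unassigned slots, put both equal to zero.

The $R$-th finite difference of a polynomial $g$ of degree less than $R$ vanishes. That is, $g(0)=\sum_{r=1}^Rd_r\,g(r)$ with $d_r=(-1)^{r-1}\binom Rr$. Apply this to $g_{U,j}\,g_{V,j}$ for each $j\in U\cap V$. The term with index $r$ vanishes unless both sets assign that slot to $j$. Therefore

$$|U\cap V|=\sum_{v=(r,h)}d_r\,\xi_U(v)\,\xi_V(v)\,\mathbf 1\{o_U(v)=o_V(v)\}.$$

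Round each $\xi$ toward zero to a multiple of $2^{-B}$. The sum changes by at most $64sR\cdot2^R\cdot2e^R2^{-B}$. This is less than $1/2$ for some $B=O(\log n)$.

After multiplication by $2^B$, the rounded values are integers of absolute value less than $C=2^{B+2R}$. Split both factors into positive and negative parts, and expand the parts that depend on $V$ in binary. The sum becomes a fixed combination of $O(sR\log C)=O(s\log^2n)$ terms of the form

$$\alpha(U)\,\beta(V)\,\mathbf 1\{o_U(v)=o_V(v)\},\qquad0\le\alpha(U)<C,\quad\beta(V)\in\{0,1\}.$$

Let $o'(V)$ equal $o_V(v)$ if $\beta(V)=1$, and $-1$ otherwise. The displayed term is then the expression (1) with $D=C\,(o_U(v)-o'(V))$ and $E=\alpha(U)$. So it costs three ReLUs. ∎

*Proof of Theorem 4.2.* For each block of Lemma B.1, apply Lemma B.3 to $U=x^{-1}(S_t)$ and $V=y(T_t)$. This gives an estimate $\hat N_t(x,y)$ with $|\hat N_t(x,y)-N_t(xy)|<1/2$. Use the logits

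$$f(z\mid x,y)=\sum_t\big(2N_t(z)\hat N_t-N_t(z)^2\big)=\sum_t\hat N_t^2-\sum_t\big(N_t(z)-\hat N_t\big)^2.$$

Each term $-N_t(z)^2$ costs one neuron with constant activation.

The $t$-th square is smallest exactly when $N_t(z)=N_t(xy)$. By Lemma B.1, only $z=xy$ achieves this for all $t$. The width is $M\cdot O(s\log^2n)=O(n^2\log^3n/s)$.

Finally, the neurons of block $t$ satisfy Definition 3.2 with the setwise stabilizers of $S_t$ and $T_t$. These have index $\binom ns\le n^s$. ∎

## Appendix C. The lower bound in detail

We use the following consequence of Dixon & Mortimer (1996, Theorem 5.2B). Let $n\ge10$ and $1\le k\le n/4$, and let $H\le S_n$ have index less than $\binom nk$. Then there is a set of fewer than $k$ points such that $H$ contains every even permutation fixing that set pointwise.

For $s\le\sqrt n$ and large $n$, we have $\binom n{3s}\ge(\sqrt n/3)^{3s}>n^s$. This gives the next lemma.

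**Lemma C.1.** *For every subgroup of index at most $n^s$, there is a set of at most $3s$ points such that the subgroup contains all even permutations fixing that set pointwise.*

*Proof of Theorem 5.1.* Treat the bias as one more neuron, with constant activation. Put $k=3s$. By Lemma C.1, each neuron $i$ has sets $S_i,T_i$ of size at most $k$ such that

$$w_u^i(hzg)=w_u^i(z)\quad\text{if $h,g$ are even, $h$ fixes $S_i$ pointwise and $g$ fixes $T_i$ pointwise.}\tag{3}$$

**Step 1: three lightly used columns.** Let $Q=\{q_1,q_2,q_3\}$ consist of the three points that lie in the fewest sets $T_i$. Let $\pi$ be the 3-cycle $(q_1\,q_2\,q_3)$. Put $N=\{i:T_i\cap Q\ne\emptyset\}$ and $t=|N|$. Then

$$t\le\frac{3k(m+1)}{n}.$$

It therefore suffices to prove that $t=\Omega(n/\log2s)$, and we may assume $t<n/2000$. Also $t\ge1$, since otherwise $z$ and $z\pi$ always have equal logits.

For a 3-set $P$, define

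$$N_P=\{i\in N:S_i\cap P\ne\emptyset\},\qquad T_P=\bigcup_{i\in N_P}T_i\setminus Q.$$

If $z(Q)=P$, then $z\pi z^{-1}$ is a 3-cycle on $P$. So (3) gives

$$w_u^i(z\pi)=w_u^i(z)\qquad\text{whenever }z(Q)=P\text{ and }i\notin N_P.\tag{4}$$

Call $P$ *good* if $|T_P|\le n/2$. For uniform $P$, we have $\mathbb E|T_P|\le t\cdot(3k/n)\cdot k\le27t$. By Markov's inequality, $P$ is good with probability at least $0.97$.

**Step 2: encoding digits.** Let $\kappa=\lfloor n/6\rfloor$. Draw the following independently and uniformly:

- a permutation $x_*\in G$;
- a vector $\omega\in(\mathbb Z/3\mathbb Z)^\kappa$;
- a sequence of disjoint ordered triples $J_1,\dots,J_\kappa$ in $[n]$.

Let $Z$ be the set of points outside the triples, so that $|Z|\ge n/2$. Let $\gamma_\ell$ be the 3-cycle given by $J_\ell$, and let $P_\ell$ be the set $x_*(J_\ell)$. Define

$$x_\omega=x_*\prod_\ell\gamma_\ell^{\omega_\ell}.$$

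**Step 3: reading one digit.** For each $\ell$, draw $y_\ell$ uniformly from the permutations that send $(q_1,q_2,q_3)$ to $J_\ell$ in order and, if $P_\ell$ is good, send $T_{P_\ell}$ into $Z$. This choice does not involve $\omega$.

We claim that $(x_\omega,y_\ell)$ is uniform on $G\times G$. The permutation $x_\omega$ is uniform and independent of the triples, and $P_\ell=x_\omega(J_\ell)$ as a set. Condition on $x_\omega$ and $J_\ell$. This fixes $T_{P_\ell}$, and leaves $Z$ uniform among sets of its size that are disjoint from $J_\ell$.

The conditional law of $y_\ell$ is thus invariant under left multiplication by the pointwise stabilizer of $J_\ell$. So it is uniform on the permutations sending $(q_1,q_2,q_3)$ to $J_\ell$. Since $J_\ell$ is uniform given $x_\omega$, the claim follows.

Say that $\ell$ *succeeds* if $P_\ell$ is good and the network is correct on $(x_\omega,y_\ell)$. Each $\ell$ succeeds with probability at least $0.47$. Fix $x_*$, the triples and all the $y_\ell$ so that the expected number of successes, over $\omega$ alone, is at least $0.47\kappa$. Then

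$$\Pr_\omega[\text{at least }0.4\kappa\text{ indices succeed}]\ge0.07.\tag{5}$$

For $v\in\mathbb R^N$ and $d\in\mathbb Z/3\mathbb Z$, define

$$F_{\ell,d}(v)=\sum_{i\in N_{P_\ell}}w_u^i(x_*y_\ell\pi^d)\,\mathrm{ReLU}[v_i+w_r^i(y_\ell)].$$

Let $\hat\omega_\ell(v)$ be the maximizing $d$ if it is unique, and $0$ otherwise. These functions do not depend on $\omega$. Put $v(\omega)=(w_l^i(x_\omega))_{i\in N}$.

We show that $\hat\omega_\ell(v(\omega))=\omega_\ell$ whenever $\ell$ succeeds. The permutation

$$g=y_\ell^{-1}\Big(\prod_{\ell'\ne\ell}\gamma_{\ell'}^{\omega_{\ell'}}\Big)y_\ell$$

is even and fixes $Q\cup T_{P_\ell}$ pointwise. In particular, it commutes with $\pi$. Since $\gamma_\ell y_\ell=y_\ell\pi$,

$$x_\omega y_\ell\pi^d=x_*y_\ell\pi^{\omega_\ell+d}g.$$

By (3), the unembeddings in $N_{P_\ell}$ ignore the factor $g$. By (4), the other neurons contribute equally to the three outputs $x_\omega y_\ell\pi^d$. Hence

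$$f(x_\omega y_\ell\pi^d\mid x_\omega,y_\ell)-F_{\ell,\omega_\ell+d}(v(\omega))$$

does not depend on $d$. The network is correct, so $d=0$ is the unique maximizer, as required.

**Step 4: counting predictions.** We bound the number of vectors $\hat\omega(v)$ as $v$ ranges over $\mathbb R^N$. The sets $P_\ell$ are disjoint and $|S_i|\le k$. So each $i$ belongs to $N_{P_\ell}$ for at most $k$ values of $\ell$. Cut the $i$-th axis at the corresponding points $-w_r^i(y_\ell)$. This gives at most $(k+1)^t$ boxes, and every $F_{\ell,d}$ is affine on each box.

On one box, $\hat\omega$ is determined by which of the $6\kappa\le n$ differences $F_{\ell,d}-F_{\ell,d'}$ are positive. The usual bound for $n$ halfspaces in $\mathbb R^t$ allows at most $\sum_{j\le t}\binom nj\le(en/t)^t$ such patterns. So $\hat\omega$ takes at most $(e(k+1)n/t)^t$ values in total.

By Hoeffding's inequality, a fixed vector agrees with a uniform $\omega$ in at least $0.4\kappa$ places with probability at most $e^{-2\kappa/225}$. Together with (5), this gives

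$$0.07\le\Big(\frac{e(k+1)n}{t}\Big)^te^{-2\kappa/225}.$$

Write $\tau=t/n$. For large $n$, we obtain $\tau\ln(k+1)+\tau\ln(e/\tau)\ge1/700$. One of the two terms is at least $1/1400$. In either case $\tau=\Omega(1/\log2s)$. ∎

## Appendix D. Additional proofs

### D.1 Proof of Theorem 6.1

Choose four indices $I=\{j_1,j_2,j_3,j_4\}$ that minimize $\Delta=\max_{j\in I}a_j-\min_{j\in I}a_j$. If $\Delta>0$, every half-open interval of length $\Delta$ contains $a_j$ for at most three indices $j$. Let $g=(j_1\,j_2)(j_3\,j_4)$, which is an even involution.

Draw $x,y$ independently and uniformly. The inputs $(x,y)$ and $(xg,gy)$ have product $xy$. The inputs $(xg,y)$ and $(x,gy)$ have product $xgy$. Say that a neuron with activation $h$ *bends* if

$$h(x,y)+h(xg,gy)\ne h(xg,y)+h(x,gy).$$

Consider the logit of $xy$ minus the logit of $xgy$. If no neuron bends, this difference has the same sum over the first two inputs as over the last two. The network then cannot be correct on all four. Each input is uniform, so all four are correct with probability at least $1/5$. It therefore suffices to show that each neuron bends with probability $O(n^{-2})$.

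Sign neurons never bend. For any other neuron, put $k=3\lfloor\sqrt n\rfloor$. By Lemma C.1, $\mathbf b$ is constant outside a set of at most $k$ points. Subtract this constant from every entry of $\mathbf b$ and $\mathbf b'$, which leaves the preactivation unchanged. Let $S,T$ be the resulting supports. We may assume that they are nonempty.

Choose $p_0,q_0$ with $|b_{p_0}|=|b'_{q_0}|=\|\mathbf b\|_\infty=:\beta$. The preactivation is $l(x)-r(y)$, where

$$l(x)=\sum_{p\in S}b_p\,a_{x^{-1}(p)},\qquad r(y)=\sum_{q\in T}b'_q\,a_{y(q)}.$$

Both $|l(xg)-l(x)|$ and $|r(gy)-r(y)|$ are at most $4\beta\Delta$. For the neuron to bend, both must be nonzero, and the four preactivations must not all have the same sign. So bending requires $\Delta>0$ and

$$x^{-1}(S)\cap I\ne\emptyset,\qquad y(T)\cap I\ne\emptyset,\qquad|l(x)-r(y)|\le8\beta\Delta.\tag{6}$$

The event that $x^{-1}(p_0)$ and $y(q_0)$ both lie in $I$ has probability $16/n^2$.

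Suppose instead that the neuron bends and $x^{-1}(p_0)\notin I$. Then both $x^{-1}(S\setminus\{p_0\})$ and $y(T)$ meet $I$, which has probability at most $(4k/n)^2$. Condition on $y$ and on the restriction of $x^{-1}$ to $S\setminus\{p_0\}$. The index $x^{-1}(p_0)$ is still uniform over at least $n/2$ values.

The last condition in (6) confines $a_{x^{-1}(p_0)}$ to a closed interval of length $16\Delta$. At most $51$ indices qualify. So this case has probability at most $(4k/n)^2\cdot102/n=O(n^{-2})$. The case $y(q_0)\notin I$ is symmetric. ∎

### D.2 Proof of Proposition 6.2

The operator $\Phi^\top\Phi$ on $\mathbb R^G$ commutes with left and right translations. By Schur's lemma, it is a scalar on the span of the matrix entries of each irrep. It vanishes on the constant and sign functions. Every other irrep of $S_n$ has dimension at least $n-1$ when $n\ge5$. So each nonzero eigenvalue has multiplicity at least $(n-1)^2$, and $\|\Phi\|_{\mathrm{op}}\le\|\Phi\|/(n-1)$.

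The matrix $F$ has rank at most $m+1$, so its trace norm is at most $\sqrt{m+1}\,\|F\|$. Duality of the trace and operator norms gives the claim. ∎
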